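# The Price of Unbiasedness in Adaptive Control of Linear Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Ziemann and Sandberg proved a logarithmic regret lower bound for unbiased adaptive control and asked when it is attainable. We show that it can be too small by a power of the horizon $T$, even when the Fisher information is positive. We consider one-parameter families of systems with Gaussian noise and positive definite cost weights, and linear policies that satisfy a decoupling inequality. For $0<\alpha<1$, every controllable system with $A\neq0$ lies in a $C^{1,\alpha}$ family on which the optimal worst-case regret of unbiased policies has exact order $T^{(1-\alpha)/2}(\ln T)^{-\alpha/2}$. A biased policy achieves $O(\ln T)$ on the same family. The rate also characterizes smoothness. For a regular family near a controllable system with invertible $A$, a uniformly unbiased and decoupled policy attains it if and only if the family is $C^{1,\alpha}$. If the family is $C^2$, such a policy attains $O(\ln T)$.**

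## I. Introduction

This paper determines how much regret an adaptive linear quadratic regulator (LQR) must pay for being unbiased. In [1], Ziemann and Sandberg study policies $u_t=\hat K_tx_t$ whose gains satisfy $\mathbf E\hat K_t=K+o((t\ln t)^{-1})$, where $K$ is the optimal gain. From the Cramér-Rao inequality they derive a lower bound of order $\ln T$. They ask under which conditions it is attainable, and whether unbiasedness can be dispensed with.

Later work dropped unbiasedness and tied logarithmic regret to the information generated by the optimal closed loop. One might therefore expect unbiased policies to have logarithmic regret whenever this information is positive. We show that this is false. Unbiased policies face a second limitation, which depends on the smoothness of the model. Write

$$\rho_\alpha(T)=T^{(1-\alpha)/2}(\ln T)^{-\alpha/2},\qquad 0<\alpha<1 .$$

Our results hold in any state and input dimension. They concern regular one-parameter Gaussian models (Definition 2.1) and decoupled policies (Definition 2.3). When $B$ has full column rank, every policy covered by the bound of [1] is decoupled.

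1. Every controllable system with $A\ne0$ lies in a regular $C^{1,\alpha}$ model on which the optimal worst-case regret of unbiased policies has order $\rho_\alpha(T)$ (Theorems 4.2 and 5.3). As in [1], the lower bound assumes no uniformity in the parameter.
2. On that model the price appears abruptly. Bias $O((t\ln t)^{-(1+\alpha)/2})$ is compatible with regret $O(\ln T)$. Replacing $O$ by $o$ in the bias forces order $\rho_\alpha(T)$. Any polynomially small bias is then available at that same order.
3. Near a controllable system with invertible $A$, a uniformly unbiased and decoupled policy with regret $O(\rho_\alpha(T))$ exists if and only if the model is $C^{1,\alpha}$. For logarithmic regret, $C^2$ is sufficient, and $C^{1,\alpha}$ for every $\alpha<1$ is necessary (Theorem 5.4).

The effect occurs even for polynomial families. For the scalar systems $A=1+s^3$, $B=1+s^4$ with $s$ near zero, uniform unbiasedness raises the regret from $O(\ln T)$ to order $T^{1/3}(\ln T)^{-1/6}$.

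### A. Related Work

Logarithmic regret goes back to Lai [2]. For arbitrary policies, lower bounds of order $\sqrt T$ appear in [3], [4], [5], and logarithmic or polylogarithmic upper bounds under side information in [4], [6], [7]. Liu [8] separates the two regimes locally for affine families by an identifiability condition, which [9] extends to singular input penalties. Liu [10] also finds intermediate exponents under partial observation.

These polynomial lower bounds all rest on a loss of information under optimal feedback. They apply to biased policies too, so they cannot hold on the models above. We do use two ideas from [3], [5]: some perturbations of $(A,B)$ leave the optimal closed loop unchanged, and information about them is bounded by the regret.

In statistics, removing bias is known to inflate the variance when no unbiased estimator exists [11], as happens for nondifferentiable functionals [12]. The closest analogue of our characterization is due to Holtz, Nazarov and Peres [13], who relate the Hölder class of a function to the sample size of a Bernoulli factory for it.

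Our policy combines several known devices: randomized debiasing [14], [15], inversion of the heat equation [16], approximation with a logarithmically enlarged bandwidth [17], recursively corrected regression weights [18], and exactly Gaussian martingale sums [19]. What is new is the information inequality of Lemma 3.3, the resulting regret rates, and their realization by feedback along one trajectory.

## II. Problem Formulation

A *model* is a known Lipschitz map $\theta\mapsto(A_\theta,B_\theta)$ from a compact interval $\Theta$ to stabilizable pairs. The parameter $\theta$ is unknown, and

$$x_{t+1}=A_\theta x_t+B_\theta u_t+w_{t+1},\qquad x_0=w_0, \tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and the $w_t$ are independent $N(0,I)$. A policy chooses $u_t$ as a function of $x_0,\dots,x_t$ and an independent random seed. The stage cost is $|x|_Q^2+|u|_R^2$, where $|x|_Q^2=x^\top Qx$ and $Q,R\succ0$ are known.

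Let $P$ be the stabilizing Riccati solution and $K$ the optimal gain. Both are analytic in $(A,B)$. Put $L=A+BK$ and $\Psi=R+B^\top PB$. Then

$$P=Q+K^\top RK+L^\top PL,\qquad RK+B^\top PL=0. \tag{2}$$

In particular $A=(I+BR^{-1}B^\top P)L$, so $L$ is nonzero, or invertible, whenever $A$ is.

### A. Background and Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $C^{1,\alpha}$ for functions with an $\alpha$-Hölder derivative. Positive constants $c,C$ may change from line to line. They never depend on time, frequency or $\theta$.

Set $V_\theta=\dot A_\theta+\dot B_\theta K_\theta$. Under optimal feedback, the Fisher information per sample is $\operatorname{tr}(V_\theta\Gamma_\theta V_\theta^\top)$, where $\Gamma_\theta\succeq I$ is the stationary state covariance.

*Definition 2.1:* A model is *regular* if $V_\theta$ agrees almost everywhere with a Lipschitz function that has no zeros. We denote that function by $V_\theta$ as well.

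*Example 2.2:* Every $C^2$ model with positive information is regular. Every scalar model with $V_\theta\ge c$ becomes regular in the parameter $\int V_\theta\,d\theta$, and this change preserves the class $C^{1,\alpha}$. In any dimension, a $C^{1,\alpha}$ curve $B_\theta$ and a constant matrix $V\ne0$ give a regular $C^{1,\alpha}$ model on a short interval by solving

$$\dot A_\theta=V-\dot B_\theta K(A_\theta,B_\theta) \tag{3}$$

from a stabilizable initial pair.

We measure smoothness through frequency bands. Fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Let $S_\omega$ be the Fourier multiplier $\chi(\xi/\omega)$, and let $\Pi_\omega=S_\omega-S_{\omega/2}$. Then $\Pi_\omega$ is convolution with $\psi_\omega(x)=\omega\psi(\omega x)$. Here $\psi$ is an even Schwartz function with all moments zero, and $\hat\psi\geq0$ is supported in $1/2\le|\xi|\le2$.

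Functions on $\Theta$ are extended by constants. Altering a bounded function outside a fixed neighborhood of $\theta_0$ changes $\Pi_\omega f(\theta_0)$ by less than any power of $1/\omega$. For bounded $f\in C^{1,\alpha}(\mathbb R)$, Taylor's formula gives

$$\|f-S_\omega f\|_\infty+\|\Pi_\omega f\|_\infty\le C\omega^{-1-\alpha}. \tag{4}$$

The left side is $o(\omega^{-2})$ if $f''$ is bounded and uniformly continuous.

### B. Regret and Unbiasedness

Let $\tilde x_t,\tilde u_t$ be the trajectory of $\tilde u_t=K_\theta\tilde x_t$ under the same noise. As in [1], the regret is

$$R_T(\theta)=\sum_{t<T}\mathbf E_\theta\left[|x_{t+1}|_Q^2+|u_t|_R^2-|\tilde x_{t+1}|_Q^2-|\tilde u_t|_R^2\right].$$

*Definition 2.3:* A linear policy $u_t=\hat K_tx_t$ is *unbiased* if, for every $\theta$, its bias $\mathbf E_\theta\hat K_t-K_\theta$ is $o((t\ln t)^{-1})$. It is *decoupled* if there is a constant $\kappa$ such that, for every $\theta$ and all $t\ge t_0(\theta)$,

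$$\mathbf E_\theta|\hat K_t-K_\theta|^2\le\kappa\,\mathbf E_\theta|(\hat K_t-K_\theta)x_t|^2. \tag{5}$$

It is *uniformly unbiased and decoupled* on an interval $J$ if both the bias estimate and $t_0$ are uniform over $J$.

*Remark 2.4:* Call a policy *predictable* if $\hat K_t$ is chosen before $x_t$ is seen. Conditioning on the past then gives (5) with $\kappa=1$.

The policies of [1] are also decoupled when every $B_\theta$ has full column rank. They are *consistently convergent*: $\hat K_t\to K$ in probability and $\mathbf Ex_tx_t^\top-\mathbf E\tilde x_t\tilde x_t^\top\to0$. They are also *sample stable*, which implies

$$\mathbf E\,p(x_t)q(B\hat K_t)=(1+o(1))\,\mathbf Ep(x_t)\,\mathbf Eq(B\hat K_t)$$

for polynomials of degree at most two. Put $N_t=B(\hat K_t-K)$ and apply this to the entries of $x_tx_t^\top$ and $N_t^\top N_t$. Since $\mathbf Ex_tx_t^\top\succeq I$ is bounded, $\mathbf E|N_tx_t|^2\ge(1-o(1))\mathbf E|N_t|^2$. This gives (5).

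*Problem 1:* Determine the growth of regret that unbiased, decoupled policies must incur on a regular model.

## III. Regret Analysis by Comparison and Decomposition

We compare the model with an affine family in which $B$ is constant. In the affine family, the mean of a bounded statistic is analytic on every event of bounded information. High frequencies in the mean must therefore come from unusually informative trajectories, or from the difference between the two families. Both sources cost regret.

### A. Comparison

Put $e_t=u_t-K_\theta x_t$ and $D_T(\theta)=\sum_{t<T}\mathbf E_\theta|e_t|^2$. The first lemma is a standard completion of squares.

*Lemma 3.1 (Regret Representation):* Every policy satisfies $cD_T-C\le R_T\le CD_T+C$ and, pathwise,

$$\sum_{t<T}|x_t|^2\le C\sum_{t<T}\left(|w_t|^2+|e_t|^2\right). \tag{6}$$

*Proof:* The difference $y_t=x_t-\tilde x_t$ obeys $y_{t+1}=Ly_t+Be_t$ with $y_0=0$. By (2),

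$$\Xi:=\sum_{t<T}\left(|y_{t+1}|_Q^2+|Ky_t+e_t|_R^2\right)=\sum_{t<T}|e_t|_\Psi^2-|y_T|_{P-Q}^2 .$$

Hence $c\sum(|e_t|^2+|y_{t+1}|^2)\le\Xi\le C\sum|e_t|^2$. Together with the stability of $L$, this proves (6).

If $D_T$ is infinite, so is $R_T$. Otherwise the same identity with noise gives $R_T=\mathbf E\Xi-2\mathbf E\tilde x_T^\top(P-Q)y_T$, and the last term is $O(\sqrt{D_T})$. ■

In the rest of this section, a subscript $0$ on a matrix denotes its value at $\theta_0$.

*Lemma 3.2 (Local Expansion):* In a regular model, put $\delta=\theta-\theta_0$ and $\Delta=B_\theta-B_0$. There is a bounded matrix $K'$, depending only on $\theta_0$, such that

$$A_\theta-A_0+\Delta K_\theta=\delta V_0+O(\delta^2), \tag{7}$$

$$K_\theta=K_0+\delta K'-\Psi_0^{-1}\Delta^\top P_0L_0+O(\delta^2). \tag{8}$$

*Proof:* The left side of (7) equals $\int_{\theta_0}^\theta\big(V_s+\dot B_s(K_\theta-K_s)\big)ds$, which proves (7). The increment of $(A,B)$ is therefore $(\delta V_0,0)+(-\Delta K_0,\Delta)+O(\delta^2)$.

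It remains to differentiate $K$ in the direction $(-\Delta K_0,\Delta)$, as in [3]. In that direction $\dot L=B\dot K$. By (2), $\dot P=L^\top\dot PL$, so $\dot P=0$. Differentiating the second identity in (2) gives $\Psi\dot K=-\Delta^\top PL$. ■

### B. Decomposition

The next lemma takes the place of the Cramér-Rao inequality. It applies to arbitrary policies.

*Lemma 3.3 (High-Frequency Information Inequality):* Each regular model has constants $\lambda,C$ with the following property. Let $J=[\theta_0-2\epsilon,\theta_0+2\epsilon]\subset\Theta$, $T\ge T_0(\epsilon)$ and $1\le D\le T$. Let $X$ be a function of the seed and $x_0,\dots,x_T$. Suppose that

$$D_T(\theta)\le D,\qquad \mathbf E_\theta|X-K_\theta|^2\le D/T\qquad(\theta\in J).$$

Then, for $\lambda\sqrt{T\ln T}\le\omega\le T$,

$$\left|\int_{\theta_0-\epsilon}^{\theta_0+\epsilon}\psi_\omega(\theta-\theta_0)\,\mathbf E_\theta X\,d\theta\right|\le\frac{CD}{\omega\sqrt T}. \tag{9}$$

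*Proof:* We treat one entry of $X$ at a time. Put

$$\eta=\frac D{\omega\sqrt T}\ge T^{-3/2},\qquad s=s(\theta)=1+\omega|\theta-\theta_0|.$$

*Step 1: passing to the affine family.* Let $\bar{\mathbf P}_\theta$ be the law of the data when the same policy controls $(A_0+\delta V_0,B_0)$. By (7), the conditional means of $x_{t+1}$ under $\mathbf P_\theta$ and $\bar{\mathbf P}_\theta$ differ by $\Delta e_t+O(\delta^2)x_t$. Let $h$ be the $L^2$ distance between the square roots of the two densities. The chain rule and (6) give

$$h^2\le\mathrm{KL}(\mathbf P_\theta\|\bar{\mathbf P}_\theta)\le C(\delta^2D+\delta^4T)\le Cs^4D/\omega^2 .$$

For any statistic $Y$, the triangle and Cauchy-Schwarz inequalities give the following bounds, in which the norms are $L^2$ norms:

$$\|Y\|_{\bar{\mathbf P}}\le\|Y\|_{\mathbf P}+h\sup|Y|,\qquad|\mathbf EY-\bar{\mathbf E}Y|\le h\left(\|Y\|_{\mathbf P}+\|Y\|_{\bar{\mathbf P}}\right). \tag{10}$$

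Take $Y$ to be $X-K_0$ clipped at $\pm\omega/\sqrt T$, so that $|Y|\le\sqrt T$. Since $\|X-K_0\|_{\mathbf P_\theta}\le Cs\sqrt{D/T}$, clipping changes the mean by at most $C\eta s^2$. By (10),

$$\|Y\|_{\bar{\mathbf P}_\theta}\le Cs^2\sqrt{D/T},\qquad|\mathbf E_\theta X-K_0-\bar{\mathbf E}_\theta Y|\le C\eta s^4. \tag{11}$$

*Step 2: splitting by information.* Let $N=\sum_{t<T}|V_0x_t|^2$ and $\nu_0=C_0T$, with $C_0$ large. In (6), apply Chebyshev's inequality to the noise term and Markov's inequality to the other term. This gives $\mathbf P_\theta(N>\nu)\le CD/\nu$ for $\nu\ge\nu_0$.

By (10), $\bar{\mathbf P}_\theta(N>\nu)\le Cs^4D/\nu$ for $\nu_0\le\nu\le4\omega^2$. In this range, therefore,

$$\bar{\mathbf E}_\theta\big[|Y|\,1\{N>\nu\}\big]\le C\eta s^4\,\omega/\sqrt\nu . \tag{12}$$

Put $\nu_i=4^i\nu_0$, and let $i^*$ be the first index with $\nu_{i^*}\ge\omega^2$. Write

$$\bar{\mathbf E}_\theta Y=g_0(\theta)+\sum_{i=1}^{i^*}g_i(\theta)+g_\infty(\theta),$$

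according to the events $\{N\le\nu_0\}$, $\{\nu_{i-1}<N\le\nu_i\}$ and $\{N>\nu_{i^*}\}$. By (12), $|g_\infty|\le C\eta s^4$.

The density $\bar p_\theta$ of the affine family is the exponential of a quadratic in $\theta$ with leading coefficient $-N/2$. Thus, for complex $z$,

$$|\bar p_z|=\bar p_{\operatorname{Re}z}\,e^{N(\operatorname{Im}z)^2/2}. \tag{13}$$

Each $g_i$ with $0\le i\le i^*$ therefore extends to an entire function.

*Step 3: the intermediate terms.* For $1\le i\le i^*$, put $\sigma_i=\omega/\sqrt{\nu_i}\ge1/2$. Fix $\theta$ with $|\theta-\theta_0|\le\epsilon$. On the disc $|z-\theta|\le\nu_i^{-1/2}$ we have $\operatorname{Re}z\in J$ and $s(\operatorname{Re}z)\le3\sigma_is(\theta)$. By (12) and (13), $|g_i(z)|\le C\eta\sigma_i^5s(\theta)^4$ on this disc. Cauchy's estimate yields

$$|g_i^{(6)}(\theta)|\le C\omega^6\eta\,s(\theta)^4/\sigma_i .$$

So $g_i$ is within $C\eta s^{10}/\sigma_i$ of its degree-five Taylor polynomial at $\theta_0$. Since $\sum_i\sigma_i^{-1}\le4$, we obtain

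$$\mathbf E_\theta X=\pi(\theta)+g_0(\theta)+O(\eta s^{10}),$$

where $\pi$ is a polynomial of degree at most five. Its coefficients are at most $T^C$, again by Cauchy's estimate.

The remainder contributes $O(\eta)$ to (9). The polynomial contributes $O(T^{-2})$, because $\psi$ has vanishing moments and rapidly decaying tails.

*Step 4: the term $g_0$.* On the real line $\psi=2\operatorname{Re}\psi_+$, where $\psi_+(z)=(2\pi)^{-1}\int_{1/2}^2\hat\psi(\xi)e^{\mathrm i\xi z}d\xi$. Integration by parts shows, for every $l$ and $\operatorname{Im}z\ge0$, that

$$|\psi_+(z)|\le C_l(1+|z|)^{-l}e^{-\operatorname{Im}z/2}.$$

Move the integral of $\omega\psi_+(\omega(z-\theta_0))g_0(z)$ to the other three sides of a rectangle of height $\sqrt{\ln T/T}$. By (13), $|g_0|\le T^{(1+C_0)/2}$ on this rectangle. The top side contributes at most $CT^{(1+C_0-\lambda)/2}$, and the vertical sides contribute less than any power of $1/T$. With $\lambda=C_0+5$ the total is $O(T^{-2})$.

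Only the $O(T^{-2})$ terms depend on $\epsilon$, and they are at most $\eta$ once $T\ge T_0(\epsilon)$. ■

## IV. Fundamental Limitations

### A. Applying the High-Frequency Inequality

The mean of an unbiased gain has to reproduce the high frequencies of $K_\theta$. By (8), these come from $B_\theta$.

*Theorem 4.1:* Let the model be regular, let $J\subset\Theta$ be a compact interval, and let $J'$ be a compact subset of its interior. Suppose that a linear policy satisfies (5) and $|\mathbf E_\theta\hat K_t-K_\theta|\le b_t$, with $b_t$ nonincreasing, for all $t\ge t_0$ and all $\theta$ in a dense subset of $J$. Then, for all large $T$, all $\theta_0\in J'$ and all $\omega\in[\lambda\sqrt{T\ln T},T]$,

$$\sup_{\theta\in J}R_T(\theta)\ge c\,\omega\sqrt T\left(\left|\Psi_{\theta_0}^{-1}\big(\Pi_\omega B(\theta_0)\big)^\top P_{\theta_0}L_{\theta_0}\right|-Cb_{\lceil T/2\rceil}\right)-C. \tag{14}$$

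The constants depend only on the model, the weights and $\kappa$.

*Proof:* Put $D=1+(1+3\kappa)\sup_JD_T$. If $D>T$, the claim follows from Lemma 3.1, because $\omega|\Pi_\omega B|\le C$ for Lipschitz $B$.

Otherwise, let $X$ be the average of $\hat K_t$ over $T/2\le t<T$. By (5), $\mathbf E_\theta|X-K_\theta|^2\le D/T$ on the dense subset. The density of the data is pointwise continuous in $\theta$, so Fatou's lemma extends this bound to $J$. Scheffé's lemma and (10) then show that $\mathbf E_\theta X$ is continuous on $J$. Hence $|\mathbf E_\theta X-K_\theta|\le b_{\lceil T/2\rceil}$ throughout $J$.

Lemma 3.3 now gives

$$|\Pi_\omega K(\theta_0)|\le\frac{CD}{\omega\sqrt T}+Cb_{\lceil T/2\rceil}.$$

By (8),

$$\Pi_\omega K(\theta_0)=-\Psi_{\theta_0}^{-1}(\Pi_\omega B(\theta_0))^\top P_{\theta_0}L_{\theta_0}+O(\omega^{-2}).$$

Solve for $D$ and apply Lemma 3.1. ■

### B. Models with Polynomial Regret

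*Theorem 4.2:* Let $(A_*,B_*)$ be stabilizable with $A_*\ne0$, and let $0<\alpha<1$. There is a regular $C^{1,\alpha}$ model, passing through $(A_*,B_*)$ at an interior parameter, with the following property. Suppose a decoupled policy has bias $o((t\ln t)^{-(1+\alpha)/2})$ at each $\theta$, as any unbiased policy does. Then

$$\liminf_{T\to\infty}\ \sup_{\theta\in J}\frac{R_T(\theta)}{\rho_\alpha(T)}\ge c$$

for every nondegenerate interval $J\subset\Theta$. Moreover, $\limsup_TR_T(\theta)/\rho_\alpha(T)\ge c$ for every $\theta$ outside a meagre set. The constant $c>0$ depends on the policy only through $\kappa$.

*Proof:* Since $L_*\ne0$, we can choose $\Delta$ with $\Delta^\top P_*L_*\ne0$. Set

$$B_\theta=B_*+\Delta\sum_{j\ge0}2^{-j(1+\alpha)}\sin(2^j\theta).$$

This Weierstrass series is $C^{1,\alpha}$. Define $A_\theta$ by (3), starting from $A_*$ at $\theta=0$. Take $\Theta$ to be a neighborhood of zero on which $|\Psi_\theta^{-1}\Delta^\top P_\theta L_\theta|\ge c$. When $\omega$ is a power of two, we have, locally uniformly in the interior of $\Theta$,

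$$\Pi_\omega B(\theta)=\omega^{-1-\alpha}\sin(\omega\theta)\Delta+O(\omega^{-2}).$$

Let $b_t=\varepsilon(t\ln t)^{-(1+\alpha)/2}$ with $\varepsilon$ small. Let $\Theta_l$ be the set of $\theta\in J$ at which (5) and the bias bound $b_t$ hold for all $t\ge l$. These sets cover $J$. By Baire's theorem, one of them is dense in a subinterval.

Apply Theorem 4.1 on that subinterval. Take $\omega$ to be the first power of two above $\lambda\sqrt{T\ln T}$, and take $\theta_0$ in the middle third with $\sin(\omega\theta_0)=1$. For small $\varepsilon$, the right side of (14) is at least $c\sqrt T\omega^{-\alpha}-C$. This proves the first claim.

By Fatou's lemma, $D_T$ is lower semicontinuous. The sets

$$\{\theta:D_T(\theta)\le c'\rho_\alpha(T)\text{ for all }T\ge l\}$$

are therefore closed. For small $c'$ they have empty interior, by the first claim and Lemma 3.1. Their union is meagre, and Lemma 3.1 gives the second claim. ■

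*Example 4.3:* Let $n=m=1$ and $Q=R=1$. The systems $(1+s^3,1+s^4)$ form the graph $B=1+|A-1|^{4/3}$. By Example 2.2, near $s=0$ this is a regular $C^{1,1/3}$ model with $B_\theta=1+|\theta|^{4/3}(1+o(1))$. Dominated convergence gives

$$\omega^{4/3}\Pi_\omega B(0)\to\int\psi(x)|x|^{4/3}dx .$$

This limit is nonzero. Indeed, for $0<r<2$ we have $|x|^r=c_r\int_0^\infty(1-\cos\xi x)\xi^{-1-r}d\xi$ with $c_r>0$, and so

$$\int\psi(x)|x|^rdx=-c_r\int_0^\infty\hat\psi(\xi)\xi^{-1-r}d\xi<0 .$$

By (14), uniformly unbiased and decoupled policies have worst-case regret at least $cT^{1/3}(\ln T)^{-1/6}$ for large $T$. The same argument with $r=1$ gives $c\sqrt T$ for the piecewise linear model $B=1+|A-1|/2$ near $A=1$. Theorem 5.3 shows that the first rate is attained, and that biased policies achieve $O(\ln T)$ on both models.

## V. Tightness

Ordinary closed-loop data allow almost unbiased estimation of the frequencies of $K_\theta$ up to order $\sqrt{t\ln t}$. The policy below estimates each higher band during rare bursts of high gain and reweights the result.

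### A. The Policy

Let the model be regular and $C^{1,\alpha}$ near an interior point $\theta_0$ at which $(A,B)$ is controllable. Choose unit vectors with $v_1^\top V_{\theta_0}v_2>0$, and put $\ell_k(\theta)=v_1^\top(A_\theta+B_\theta k)v_2$. Then

$$\dot\ell_k=v_1^\top\big(V_\theta+\dot B_\theta(k-K_\theta)\big)v_2 .$$

Choose a small closed ball $\mathcal K$ around $K_{\theta_0}$. Then choose a compact interval $J$ around $\theta_0$ on which $K_\theta$ stays in the interior of $\mathcal K$. We may arrange that, for $\theta\in J$ and $k\in\mathcal K$:

- $\|A_\theta+B_\theta k\|\le\phi$ in a fixed operator norm, where $0<\phi<1$;
- $\dot\ell_k\ge c$;
- the pair $(A_\theta+B_\theta k,\ B_\theta B_{\theta_0}^\top)$ is controllable;
- $(A_\theta+B_\theta d_\theta)^n=0$ for a gain $d_\theta$ that is Lipschitz in $\theta$.

The last item follows from Heymann's reduction to a single input at $\theta_0$ and Ackermann's formula.

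We can thus write $K_\theta=F_k(\ell_k(\theta))$ and $d_\theta=G_k(\ell_k(\theta))$. Extend $G_k$ to $\mathbb R$ by constants. Extend $F_k$ by its Taylor polynomials at the endpoints, multiplied by a fixed smooth cutoff. Uniformly in $k$, both functions are bounded, $G_k$ is Lipschitz and $F_k$ is $C^{1,\alpha}$.

Fix an integer $\beta\ge2$, and put $M=4\beta+1$ and $p=1+n+nM$. Epoch $j$ consists of the times $\tau\le t<2\tau$, where $\tau=2^j$. With a small constant $c_0$ chosen in Lemma 5.2, set

$$\omega_i=\tfrac15\,2^i\sqrt{\alpha c_0\tau\ln\tau}\qquad(0\le i\le i^*),$$

where $i^*$ is now the first index with $\omega_{i^*}\ge\tau^\beta$. Put $\Lambda_0=0$ and, for $i\ge1$,

$$\Lambda_i=\omega_i/\sqrt\tau,\qquad\pi_i=\sqrt\tau\,\omega_i^{-2-\alpha}.$$

Let $\nu_i=c_0\tau(1+\Lambda_i^2)$ for $i\geq 0$.

Let $H_\nu$ be the Fourier multiplier $e^{\xi^2/(2\nu)}$. It inverts Gaussian smoothing: for bounded $f$ with compactly supported Fourier transform,

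$$\mathbf E(H_\nu f)(Z)=f(\ell)\quad\text{when }Z\sim N(\ell,1/\nu). \tag{15}$$

*Lemma 5.1:* The functions $H_{\nu_i}S_{\omega_0}F_k$ are uniformly bounded and uniformly Lipschitz. For $i\ge1$, the function $H_{\nu_i}\Pi_{\omega_i}F_k$ is bounded by $C\omega_i^{-1-\alpha}$ and its derivative by $C\omega_i^{-\alpha}$.

*Proof:* On the range of $\Pi_\omega$, we may replace the symbol of $H_\nu$ by $\chi(\xi/2\omega)e^{\xi^2/(2\nu)}$. After rescaling by $\omega$, this symbol is supported in $[-4,4]$ and has $C^2$ norm at most $Ce^{9\omega^2/\nu}$. Its kernel and the derivative of its kernel have $L^1$ norms of at most that order. By (4),

$$\|H_\nu\Pi_\omega F_k\|_\infty+\omega^{-1}\|(H_\nu\Pi_\omega F_k)'\|_\infty\le Ce^{9\omega^2/\nu}\omega^{-1-\alpha}.$$

The second claim follows because $\omega_i^2/\nu_i\le1/c_0$ for $i\ge1$.

For the first claim, split $S_{\omega_0}$ into dyadic bands and one low-pass term with cutoff in $[1,2)$. The low-pass term and the bands with $\omega^2\le\nu_0$ contribute $O(1)$. The other bands contribute at most $C\tau^{9\alpha/25-\alpha/2}=O(1)$. ■

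Each epoch starts with a base gain $k=k_j\in\mathcal K$, a correction $\gamma=\gamma_j$ and a deadbeat estimate $d=d_j$. The policy uses $K_{\theta_0}$ until a large fixed epoch. It starts that epoch and the next with $(K_{\theta_0},0,d_{\theta_0})$. Earlier epochs are assigned level zero. Each epoch has four steps.

*1) Draw a level.* Independently draw $i\ge1$ with probability $\pi_i$, and otherwise take $i=0$. Write $\Lambda^{(j)}=\Lambda_i$ and $a_j=\Lambda^{(j)}+\Lambda^{(j-2)}$. The epoch is a *burst* if $a_j>0$.

*2) Apply a cycle of gains.* In a burst, use a fair random sign and a large constant $C_1$ to form

$$\zeta=\gamma\pm(C_1|\gamma|+\Lambda_i)B_{\theta_0}^\top .$$

Starting from a uniformly random position, repeat the cycle

$$g,\ \underbrace{k,\dots,k}_{n},\ \underbrace{d,\dots,d}_{nM},$$

where $g$ is chosen so that the cycle has average $k+\zeta$. Outside bursts, every entry of the cycle is $k$. As a safeguard, use $k$ at time $t$ whenever $|x_s|>\tau^{2\beta+1}$ for some $\tau-1\le s<t$.

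*3) Measure.* In the second half of the epoch, take consecutive blocks $l=0,\dots,2M$, each of $N=\lfloor\tau/(4p(2M+1))\rfloor$ full cycles. The *measurement times* are positions $2,\dots,n+1$ of these cycles. The gain at those times is always $k$.

Let $\Sigma_l=\sum x_tx_t^\top$ over the measurement times of block $l$. Start from $r_1=v_2$. For measurement times $t$ in block $l\ge1$, define

$$h_t=x_t^\top\Sigma_0^{-1}r_l,\qquad r_{l+1}=r_l-\Sigma_l\Sigma_0^{-1}r_l .$$

Set the weights $h_t$ to zero from the first time their sum of squares would exceed $1/\nu_i$. With a fresh standard normal variable $z$, put

$$Z_j=\sum h_tv_1^\top x_{t+1}+\Big(\nu_i^{-1}-\sum h_t^2\Big)^{1/2}z .$$

*4) Update with a delay.* Set

$$k_{j+2}=\operatorname{proj}_{\mathcal K}(H_{\nu_i}S_{\omega_0}F_k)(Z_j),\qquad d_{j+2}=G_k(Z_j),$$

$$\gamma_{j+2}=\pi_i^{-1}(H_{\nu_i}\Pi_{\omega_i}F_k)(Z_j)\ \text{ if }i\ge1,\qquad\gamma_{j+2}=0\ \text{ if }i=0 .$$

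This policy is predictable and does not use the horizon. By Lemma 5.1, $|\gamma_j|\le C\Lambda^{(j-2)}$, so all gains in epoch $j$ are bounded by $C(1+a_j)$. The delay makes $a_j$ and $a_{j-1}$ independent. Moreover,

$$a_j\in\{0\}\cup[1,C\tau^\beta],\qquad\mathbf Ea_j^2\le C\tau^{-1/2}\omega_0^{-\alpha}\le C\rho_\alpha(\tau)/\tau . \tag{16}$$

If $\hat K_t\ne k$, then $|x_{t-1}|\le\tau^{2\beta+1}$. Hence, in all cases,

$$\|x_{t+1}\|\le\phi\|x_t\|+C\tau^{2\beta}\left(\tau^{2\beta+1}+|w_t|+|w_{t+1}|\right),$$

and so $\mathbf E|x_t|^4\le Ct^C$.

Call an event *negligible* if its probability is less than any power of $1/\tau$, uniformly on $J$. By the polynomial bounds just given, such events also contribute less than any power of $1/\tau$ to the bias and to $\mathbf E|e_t|^2$.

### B. Bias and Regret

*Lemma 5.2:* For suitable $c_0$ and $C_1$, the following statements hold outside a negligible event. The safeguard is not triggered in epoch $j$. With $\bar w_t=1+\sum_{\tau/2<s\le t}\phi^{t-s}|w_s|$,

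$$|x_t|\le C(1+a_j)(1+a_{j-1})\bar w_t\qquad(\tau-1\le t<2\tau). \tag{17}$$

The factor $1+a_j$ may be omitted at times when $g$ is applied in epoch $j$. Finally,

$$Z_j=\ell_k(\theta)+\mathcal N_j/\sqrt{\nu_i}+O(\tau^{-\beta}). \tag{18}$$

Here $\mathcal N_j$ is defined on the whole sample space and is exactly standard normal, conditionally on all levels and on the history up to time $\tau$.

*Proof:* Call an epoch *sound* if it is not a burst, or if $|d_j-d_\theta|\le\tau^{-1/4}$. We first prove the claims on the event that epochs $j-1$ and $j$ are sound.

*Step 1: stability.* In a sound burst, $|(A+Bd)^n|\le C\tau^{-1/4}$. The closed-loop product over a full cycle therefore has norm at most $C\tau^{\beta-M/4}\le\phi^p$.

It follows that any product of $l$ consecutive closed-loop matrices in a sound epoch has norm at most $C(1+a_j)\phi^l$, whether or not the safeguard is triggered. The factor $1+a_j$ arises only from a last, incomplete cycle that contains $g$.

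By Markov's inequality, $\phi^{\tau/4}(|x_{\tau/2}|+|x_\tau|)\le1$ outside a negligible event. Unrolling (1) from time $\tau/2$ gives (17) and its refinement. By (16) and (17), the safeguard is then triggered only if some $\bar w_t$ exceeds $c\tau$, which is negligible.

*Step 2: excitation.* Condition on the history up to time $\tau$, the levels, the sign and the starting position. Consider the trajectory in the sound epoch $j$ without the safeguard. It is a Gaussian linear system with periodic coefficients. In the second half of the epoch, its means and covariances are within $O(e^{-c\tau})$ of their steady-state values.

Let $\Gamma$ be the sum of the steady-state covariances at the $n$ measurement positions. With $L_k=A+Bk$,

$$C\tau^{2\beta}I\succeq\Gamma\succeq I+\sum_{l<n}L_k^l(A+Bg)(A+Bg)^\top(L_k^l)^\top,$$

where $g=k$ outside bursts. In a burst,

$$g=\pm p(C_1|\gamma|+\Lambda_i)B_{\theta_0}^\top+O(1+|\gamma|).$$

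For large $C_1$, controllability of $(L_k,BB_{\theta_0}^\top)$ therefore gives $\Gamma\succeq c_1(1+\Lambda_i^2)I$. The constant $c_1$ does not depend on $c_0$.

Fix $v$ with $v^\top\Gamma v=1$. Over the measurement times of a block, the covariances of the variables $v^\top x_t$ are at most $\min(2,C\tau^{3\beta}\phi^{|t-s|})$ in absolute value. Their covariance matrix thus has operator norm $O(\ln\tau)$.

Gaussian concentration of the Euclidean norm gives $v^\top\Sigma_lv=N(1+O(\tau^{-1/4}))$ outside a negligible event. By polarization,

$$(N\Gamma)^{-1/2}\Sigma_l(N\Gamma)^{-1/2}=I+O(\tau^{-1/4}). \tag{19}$$

By Step 1, this also holds for the actual trajectory outside a negligible event.

*Step 3: the statistic.* By (19), $|\Gamma^{-1/2}r_{l+1}|\le C\tau^{-1/4}|\Gamma^{-1/2}r_l|$. Hence $|r_{2M+1}|\le C\tau^{\beta-M/2}\le C\tau^{-\beta}$. For large $\tau$, the untruncated weights also satisfy

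$$\sum h_t^2\le\frac{2\,v_2^\top\Gamma^{-1}v_2}N\le\frac2{Nc_1(1+\Lambda_i^2)} .$$

Choose $c_0$ so that the right side is at most $1/\nu_i$. Then no weight is truncated, and $\sum h_tx_t=v_2-r_{2M+1}$. This gives (18) with

$$\mathcal N_j=\sqrt{\nu_i}\left[\sum h_tv_1^\top w_{t+1}+\Big(\nu_i^{-1}-\sum h_t^2\Big)^{1/2}z\right].$$

On the whole sample space, this is a sum of conditionally Gaussian martingale differences whose conditional variances add up to exactly one. The associated complex exponential martingale is bounded, so $\mathbf Ee^{\mathrm i\xi\mathcal N_j}=e^{-\xi^2/2}$ under the stated conditioning.

*Step 4: soundness.* By (18), if epochs $j-1$ and $j$ are sound, then $d_{j+2}$ is accurate enough to make epoch $j+2$ sound, outside a negligible event. So, outside a negligible event, an unsound epoch $j$ is preceded by an unsound epoch $j-2$ or $j-3$.

Fix $l$ and iterate this implication $2l$ times. Unsound epochs are bursts, and each nonzero level causes two bursts. Hence at least $l$ of the epochs $j-6l-2,\dots,j$ have nonzero level. These levels are independent, and each is nonzero with probability $O(\tau^{-1/2})$. Thus epoch $j$ is unsound with probability $O(\tau^{-l/2})$. Since $l$ is arbitrary, unsoundness is negligible. ■

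*Theorem 5.3:* Let a regular model be controllable at an interior point $\theta_0$. On a sufficiently small interval $J$ around $\theta_0$, each of the following is achieved uniformly by a predictable, consistently convergent linear policy.

| Smoothness near $\theta_0$ | Bias | Regret |
|---|---|---|
| Lipschitz | no requirement | $O(\ln T)$ |
| $C^{1,\alpha}$ | $O((t\ln t)^{-(1+\alpha)/2})$ | $O(\ln T)$ |
| $C^2$ | $o((t\ln t)^{-1})$ | $O(\ln T)$ |
| $C^{1,\alpha}$ | $O(t^{-\beta})$, for any prescribed $\beta$ | $O(\rho_\alpha(T))$ |

*Proof:* We begin with the last row, where we may assume that $\beta\geq2$ is an integer. By Lemma 5.1, (4), (15) and (18), outside a negligible event,

$$\left|(H_{\nu_i}S_{\omega_0}F_k)(Z_j)-K_\theta\right|\le C(1+|\mathcal N_j|)\tau^{-1/2}. \tag{20}$$

In particular, the projection onto $\mathcal K$ is active only on a negligible event.

Fix a time $t$ in epoch $j+2$. Averaging the scheduled gain over the starting position and the sign gives $k_{j+2}+\gamma_{j+2}$. The safeguard changes the gain only on a negligible event. By Lemma 5.1, the error term in (18) affects the mean by at most $C\tau^{-\beta}(1+\sum_i\omega_i^{-\alpha})$. The level of epoch $j$ is independent of $k_j$. Thus (15) and (4) give

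$$\mathbf E\hat K_t=\mathbf E\Big[\Big(S_{\omega_0}+\sum_{i=1}^{i^*}\Pi_{\omega_i}\Big)F_{k_j}\big(\ell_{k_j}(\theta)\big)\Big]+O(\tau^{-\beta})=K_\theta+O(\tau^{-\beta}), \tag{21}$$

because the operators add up to $S_{\omega_{i^*}}$.

Now let $t$ lie in epoch $j$. Outside bursts, use (20) for epoch $j-2$. In bursts, use (17), with its refinement at the times when $g$ is applied. Outside a negligible event,

$$|e_t|\le C\left(a_j+(1+|\mathcal N_{j-2}|)\tau^{-1/2}\right)(1+a_{j-1})\bar w_t .$$

Conditionally on the levels, $\mathcal N_{j-2}$ and $\bar w_t$ have bounded fourth moments. Since $a_j$ and $a_{j-1}$ are independent,

$$\mathbf E|e_t|^2\le C\left(\mathbf Ea_j^2+1/\tau\right). \tag{22}$$

Sum over epochs and use (16) and Lemma 3.1. This gives $R_T=O(\rho_\alpha(T))$.

The right side of (22) tends to zero. By predictability, $\hat K_t\to K_\theta$ in mean square. By stability of $L$, also $x_t-\tilde x_t\to0$ in mean square. This proves consistent convergence.

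For the other rows, take $\beta=2$ and always draw level zero. Then (22) gives regret $O(\ln T)$. The computation in (21) bounds the bias by

$$\sup_k\|S_{\omega_0}F_k-F_k\|_\infty+O(\tau^{-2}).$$

The second row follows from (4). For a $C^2$ model, run the construction with $\alpha=1/2$. The functions $F_k''$ are uniformly bounded and uniformly equicontinuous, so the bias is $o(\omega_0^{-2})$, which is the third row.

For the first row, extend $F_k$ by constants and use $F_k$ itself in place of $H_{\nu_0}S_{\omega_0}F_k$. It is uniformly Lipschitz, so (20) and (22) still hold. ■

For controllable $(A_*,B_*)$, restrict the model of Theorem 4.2 to the interval of Theorem 5.3. This proves the first two statements of the introduction. The third is the following.

*Theorem 5.4:* Let $\theta_0$ be an interior point of a regular model, with $(A_{\theta_0},B_{\theta_0})$ controllable and $A_{\theta_0}$ invertible. For $0<\alpha<1$, the following are equivalent.

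1. The model is $C^{1,\alpha}$ near $\theta_0$.
2. On some interval $J$ around $\theta_0$, a uniformly unbiased and decoupled policy has $\sup_JR_T=O(\rho_\alpha(T))$.

A policy of this kind with regret $O(\ln T)$ exists if the model is $C^2$ near $\theta_0$. It exists only if the model is $C^{1,\alpha}$ near $\theta_0$ for every $\alpha<1$.

*Proof:* Both existence statements follow from Theorem 5.3 and Remark 2.4.

Assume statement 2. Given a large $\omega$, take the largest $T$ with $\lambda\sqrt{T\ln T}\le\omega$. The bias term in (14) is then $O(\omega^{-2})$. Since $L_\theta$ is invertible near $\theta_0$, (14) gives $|\Pi_\omega B|\le C\omega^{-1-\alpha}$ on a neighborhood of $\theta_0$.

We finish with Bernstein's classical inverse argument. We have $\Pi_\omega B=S_{2\omega}\Pi_\omega B$, and the kernel of $S_{2\omega}$ decays rapidly. On a smaller neighborhood, the first two derivatives of $\Pi_\omega B$ are therefore $O(\omega^{-\alpha})$ and $O(\omega^{1-\alpha})$. The series $B=S_1B+\sum_{j\ge1}\Pi_{2^j}B$ can be differentiated termwise, and

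$$|\dot B_\theta-\dot B_{\theta'}|\le C\sum_{j\ge0}\min\left(2^{-j\alpha},\ |\theta-\theta'|\,2^{j(1-\alpha)}\right)\le C|\theta-\theta'|^\alpha .$$

Then $\dot A=V-\dot BK$ is $\alpha$-Hölder too, which is statement 1. The final assertion follows because $\ln T=O(\rho_\alpha(T))$ for every $\alpha<1$. ■

## VI. Discussion

The Cramér-Rao inequality uses only the first derivative of the unbiasedness constraint. The bound (14) uses its high frequencies, and these can cost a power of $T$. The control-theoretic factor in (14) is the map $\Delta\mapsto\Psi^{-1}\Delta^\top PL$, which also drives the $\sqrt T$ lower bound for fully unknown systems [3]. Our policy shows that, near a controllable system, no improvement of the bound in [1] beyond order $\rho_\alpha(T)$ is possible for unbiased, decoupled policies on regular $C^{1,\alpha}$ models.

The results have limits. They concern one parameter and Gaussian noise, and they identify orders of growth rather than constants. The matching policy is predictable and hence decoupled, but we have not shown that it is sample stable in the full sense of [1]. The exact condition for logarithmic regret, between $\bigcap_{\alpha<1}C^{1,\alpha}$ and $C^2$, is left open. So is the optimal rate when every applied gain must itself be stabilizing, which would rule out our bursts.
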